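\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\A}{\mathcal A}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\im}{\operatorname{im}}

\begin{document}
\begin{center}
\textbf{\Large The Minimal Number of Parameters of Stabilizing Controllers for Angle-Scheduled Systems Is Computable to within One, but Not Exactly}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how many stable free parameters are needed in an affine description of all stable closed loops of a plant that may lack coprime factorizations. The stable transfer functions are rational in the delays and analytic in $a$ scheduling angles and $b$ spatial frequencies. The plant is given by one semialgebraic stable closed loop. We give an algorithm that finds a parameterization with at most one parameter more than the minimum, and a minimal one if $a\le1$. For all sufficiently large $a$ and one fixed plant size, no algorithm computes the minimum itself.
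\end{abstract}

\section{Introduction}
The factorization approach treats feedback stabilization as algebra over a commutative ring of stable causal transfer functions \cite{Vi}. If a plant with $m$ inputs and $n$ outputs has right- and left-coprime factorizations, the Youla--Ku\v cera formula describes all its stabilizing controllers by $mn$ free parameters. Anantharam \cite{An} showed that a stabilizable plant need not have such factorizations. Sule \cite{Su} and Mori and Abe \cite{MA} then developed a stabilization theory that does without them.

Mori \cite{Mo} extended the parameterization to this setting with $(m+n)^2$ parameters, and left the minimal number of parameters as an open problem. He later reduced the count \cite{Mo2}. Quadrat \cite{Qu} identified the set of admissible parameters as a projective module, which makes the minimal number $\mu(P)$ a number of generators. These results bound $\mu(P)$, but they do not tell how to find it for a given plant $P$.

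We settle whether it can be found for systems that are scheduled on $a$ angles and spatially invariant on the lattice $\Z^b$. The input is one stable closed loop of $P$, given by semialgebraic data. The results are as follows.
\begin{itemize}
\item[(i)] An algorithm constructs a parameterization with at most $\mu(P)+1$ parameters. If $a\le1$, and in particular for purely spatially invariant systems, it attains $\mu(P)$. The existence of coprime factorizations is decidable for all $a$ and $b$ (Theorem~\ref{alg}).
\item[(ii)] For all sufficiently large $a$ and one fixed plant size, $\mu(P)$ is not computable (Theorem~\ref{und}). The degree needed to save the last parameter has no computable bound (Corollary~\ref{deg}).
\end{itemize}
Over these rings $\mu(P)$ can exceed $mn$ only if the direct feedthrough of the plant becomes infinite somewhere, as it may in a family of descriptor systems. The plants in (ii) are of this kind.

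The method is the following. We attach to $P$ a vector bundle over a torus such that $\mu(P)\le mn+k$ exactly when the bundle has a complement of rank $k$. For odd $k$ there are finitely many candidates, and they can be listed and tested. For even $k$ the Euler class of a complement is a square root of a known class. Manin and Weinberger \cite{MW} discovered this role of parity in the immersion problem for manifolds, building on \cite{CK}, and the idea is theirs. Their work and \cite{Ma} also contain algorithms closely related to ours in the case $b=0$.

Two further steps are needed here. First, the undecidability proofs in \cite{CK,MW} build a space whose cohomology ring encodes a Diophantine system. Our space must be a torus, whose cohomology is a plain exterior algebra, so we encode the whole system in one differential form (Proposition~\ref{ext}). Second, for $b>0$ the problem is equivariant for an involution with fixed points, and we give a direct algorithm for that situation.

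Section~\ref{pre} contains the notation, the problem and the results we quote. Section~\ref{rel} relates parameters to vector bundles. Section~\ref{main} proves the main theorems, and Section~\ref{exs} gives examples.

\section{Preliminaries}\label{pre}
\subsection{Notations}
\paragraph{Commutative Rings}
Let $\Theta=(\R/2\pi\Z)^a\times(\R/2\pi\Z)^b$, with the involution $\sigma(\theta',\theta'')=(\theta',-\theta'')$. Here $\theta'$ lists the scheduling angles and $\theta''$ the spatial frequencies (cf.~\cite{BPD}). Let $\mathcal C$ be the ring of real-analytic functions $f:\Theta\to\mathbb C$ with $f(\sigma\theta)=\overline{f(\theta)}$. This symmetry says that the spatial impulse response is real. Let $z=(z_1,\dots,z_l)$ be the delays and $\overline{\mathbb D}^l$ the closed unit polydisc. The ring of stable causal transfer functions is the integral domain
\[
\A=\A_{a,b}=\{u/v\mid u,v\in\mathcal C[z],\ v\text{ has no zero on }\Theta\times\overline{\mathbb D}^l\}.
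\]
For $a=b=0$ it is the ring of structurally stable multidimensional systems. An element of the field of fractions $\mathcal F$ is \emph{causal} if it has a denominator outside the prime ideal $\mathcal Z=\{f\in\A\mid f(\cdot,0)=0\}$.

\paragraph{Matrices}
The identity and zero matrices are $E$ and $O$, and $(\A)_r$ is the set of square matrices of size $r$ over $\A$. We put $J=\operatorname{diag}(E_n,O_m)$ and $\Sigma=\operatorname{diag}(-E_n,E_m)$. A matrix over $\A$ is \emph{polynomial} if its entries are polynomials in $z$ and trigonometric polynomials in $\theta$.

\paragraph{Bundles}
A \emph{$\sigma$-bundle} is a complex vector bundle with a conjugate-linear involution covering $\sigma$, that is, a Real bundle in the sense of \cite{At}. Its sections, metrics and isomorphisms are required to respect the involution. Where $\sigma$ is the identity, a $\sigma$-bundle is the same as a real vector bundle. Chern and Pontryagin classes are $c_i$ and $p_i$, with total classes $c$ and $p$.

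\subsection{Feedback Stabilization Problem}
Let $P\in\mathcal F^{n\times m}$ be a causal plant. A controller $C\in\mathcal F^{m\times n}$ \emph{stabilizes} $P$ if $\det(E+PC)\neq0$ and
\[
H(P,C)=\begin{bmatrix}(E+PC)^{-1}&-P(E+CP)^{-1}\\ C(E+PC)^{-1}&(E+CP)^{-1}\end{bmatrix}
\]
is over $\A$. Let $\mathcal H(P)$ be the set of these closed loops. Each one determines $P$ and $C$; for instance $C=H_{22}^{-1}H_{21}$. We always assume that one member $H_0=H(P,C_0)$ is given.

\begin{definition}
A \emph{parameterization with $N$ parameters} consists of matrices $H_*,H_1,\dots,H_N\in(\A)_{m+n}$ such that $\mathcal H(P)$ is the set of matrices
\[
H_*+q_1H_1+\dots+q_NH_N,\qquad q_i\in\A,
\]
with nonzero determinant. The least such $N$ is $\mu(P)$.
\end{definition}

We embed $\Theta$ in $\R^{2(a+b)}$ by cosines and sines. The closed loop $H_0$ is \emph{semialgebraic} if its graph over $\Theta\times\overline{\mathbb D}^l$ is described by a Boolean combination of polynomial inequalities with rational coefficients. Such a description is the input of our algorithms.

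\subsection{Previous Results}
\begin{theorem}[{\cite[\S4.2]{Mo}}]\label{mori}
The set $\mathcal H(P)$ consists of the matrices
\[
\Omega(Q)=(H_0-J)\,Q\,(H_0-E+J)+H_0,\qquad Q\in(\A)_{m+n},
\]
with nonzero determinant.
\end{theorem}

\begin{theorem}[Davis, Putnam, Robinson, Matiyasevich \cite{Mat}]\label{dprm}
For every recursively enumerable $\mathcal K\subset\mathbb N$ there is an integer polynomial $f$ such that a natural number $j$ lies in $\mathcal K$ if and only if $f(j,x_2,\dots,x_u)=0$ has an integer solution.
\end{theorem}

We use the following classical facts \cite{Hu,MS,FH}.
\begin{itemize}
\item[(F1)] On a finite connected complex of dimension $a$, the ring $\widetilde{KO}$ is nilpotent. Each of its classes is represented by a real bundle of any given rank greater than $a$, and a stably trivial bundle of such a rank is trivial.
\item[(F2)] Let $k$ be even. Then $H^*(BSO(k);\Q)$ is the polynomial ring on the Euler class $e$ and $p_1,\dots,p_{k/2-1}$, and $p_{k/2}=e^2$. The ring $H^*(BSO(k+1);\Q)$ is the polynomial ring on $p_1,\dots,p_{k/2}$.
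\item[(F3)] Let $G$ be $U(k)$ or $O(k)$ and $q\ge1$. The group $[S^{q-1},G]$ of free homotopy classes has a finitely generated abelian subgroup of index at most two. Let $\kappa(t)$ be the Chern number $c_{q/2}$ of the complex bundle on $S^q$ clutched by $t$, with $\kappa=0$ for odd $q$. The homomorphism $\kappa$ has finite kernel, unless $G=O(k)$ and $q=k$ is even. For $q=2i$, it is nonzero exactly when $i\le k$ in the case $U(k)$, and exactly when $i$ is even and $i<k$ in the case $O(k)$.
\item[(F4)] In the exterior algebra over $\Q$ on $\lambda_1,\lambda_1',\dots,\lambda_M,\lambda_M'$, let $\tau=\sum\lambda_i\lambda_i'$. Multiplication by $\tau^r$ is injective in degrees at most $M-r$. The forms killed by the symplectic Lie algebra of $\tau$ are the polynomials in $\tau$.
\end{itemize}
In algorithms, bundles and maps are represented by semialgebraic projections and matrix functions. We use three effective operations.
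\begin{itemize}
\item[(E1)] First-order statements about such data are decidable by Tarski's theorem \cite{BPR}. Continuous bundles, isomorphisms, extensions and homotopies can be approximated by semialgebraic ones \cite{BCR}, and averaging preserves the symmetry. Hence such an object can be found by enumeration once it is known to exist.
\item[(E2)] Rational characteristic classes are computable. One smooths the projection and integrates the Chern--Weil forms over integral cycles with error less than $1/2$.
\item[(E3)] The homotopy groups of a finite simply connected complex are computable \cite{Br}, together with maps representing generators \cite{FF}. Applied to $SU(k)$ and $Spin(k)$, this gives the groups in (F3) explicitly. The class of a given map is then found by (E1).
\end{itemize}

\section{Relationship between Parameters and Vector Bundles}\label{rel}
Put $\Pi=\Sigma(H_0-J)$. Direct calculation gives
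\begin{equation}\label{pi}
\Pi=\begin{bmatrix}P\\E\end{bmatrix}(E+C_0P)^{-1}\begin{bmatrix}C_0&E\end{bmatrix},\qquad
E-\Pi=\begin{bmatrix}E\\-C_0\end{bmatrix}(E+PC_0)^{-1}\begin{bmatrix}E&-P\end{bmatrix}.
\end{equation}
Thus $\Pi$ is an idempotent of rank $m$ over $\A$. Let $T$ and $W$ be the $\sigma$-bundles on $\Theta$ with fibers $\im\Pi(\theta,0)$ and $\ker\Pi(\theta,0)$. We call $V_P=\operatorname{Hom}(W,T)$ the \emph{parameter bundle}. Its rank is $mn$.

The next lemma is a density argument of the kind used by Swan \cite{Sw}.

\begin{lemma}\label{dense}
Let $L$ be an idempotent matrix over $\A$ and $L_0=L(\cdot,0)$. The module $\im L$ has $N$ generators if and only if the $\sigma$-bundle $\im L_0$ is spanned by $N$ continuous sections. The generators can then be taken as the columns of $LA$ with $A$ polynomial, and $A$ can be computed if $L$ is semialgebraic.
\end{lemma}
\begin{proof}
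Generators give spanning sections by evaluation at $z=0$. Conversely, let the columns of $A_0$ be spanning sections. The Moore--Penrose inverse $A_0^+$ is continuous because the rank is constant, and $L_0=A_0(A_0^+L_0)$.

Let $\widehat\A$ be the real Banach algebra of continuous functions on $\Theta\times\overline{\mathbb D}^l$ that are holomorphic in $z$ and satisfy $f(\sigma\theta,\bar z)=\overline{f(\theta,z)}$. The idempotents $L(\theta,tz)$, $0\le t\le1$, form a continuous path, so $L$ and $L_0$ are conjugate over $\widehat\A$. Hence $L=\widehat A\widehat B$ over $\widehat\A$, where $\widehat A$ has $N$ columns.

Approximate $\widehat A,\widehat B$ by polynomial matrices $A,B$ with coefficients in $\Q(\sqrt{-1})$. Then $K=LABL+E-L$ is close to $E$. Its determinant has no zero, so $K$ is invertible over $\A$. Now $L=LKK^{-1}=LA(BLK^{-1})$, and the columns of $LA$ generate $\im L$. By (E1) we can search for $A,B$ such that $\det K$ has no zero.
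\end{proof}

\begin{proposition}\label{red}
We have $\mu(P)\ge mn$. For $k\ge0$, the inequality $\mu(P)\le mn+k$ holds if and only if $V_P\oplus F$ is trivial for some $\sigma$-bundle $F$ of rank $k$. In that case there is a parameterization $\Omega(\sum_{i=1}^{mn+k}q_iQ_i)$ with polynomial $Q_i$, and it can be computed if $H_0$ is semialgebraic.

Further, $P$ has a right-coprime factorization if and only if $T$ is trivial, and a left-coprime factorization if and only if $W$ is trivial.
\end{proposition}
\begin{proof}
On a real line through $H_0$, all but finitely many matrices have nonzero determinant. Hence two cosets of submodules that contain $H_0$ and have the same members of nonzero determinant are equal. By Theorem~\ref{mori}, $\mu(P)$ is therefore the least number of generators of the module of all matrices
\[
\Omega(Q)-H_0=-\Sigma\,\Pi\,(Q\Sigma)\,(E-\Pi).
\]
This module is isomorphic to the image of the idempotent $L:Q\mapsto\Pi Q(E-\Pi)$, and $\im L_0=V_P$. A bundle is spanned by $N$ sections exactly when it is a summand of the trivial bundle of rank $N$. Lemma~\ref{dense} now gives the first part.

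By (\ref{pi}), $\im\Pi$ consists of the stable vectors in the graph of $P$. It is a direct summand, and its bases are the right-coprime factorizations of $P$. Likewise the bases of the row module of $E-\Pi$ are the left-coprime factorizations. Apply Lemma~\ref{dense} with $N=m$ and $N=n$.
\end{proof}

\section{Computation of the Minimal Number of Parameters}\label{main}
We call $k$ in Proposition~\ref{red} the \emph{excess}. We treat first the case in which the possible complements can be listed, and then large even excess.

\subsection{The Case of Odd Excess}
Let $X$ be a finite simplicial complex with a simplicial involution $\sigma$ that fixes pointwise each simplex it preserves. Let $X^\sigma$ be the fixed set. We build $X$ from the empty set by steps
\[
Y\subset Y'=Y\cup\Delta\cup\sigma\Delta,
\]
where $\Delta$ is a new $q$-simplex with $\partial\Delta\subset Y$. Put $G_k=O(k)$ if $\Delta$ is fixed and $G_k=U(k)$ otherwise. Extending a $\sigma$-bundle or an isomorphism from $Y$ to $Y'$ is the ordinary extension problem over $\Delta$ with structure group $G_k$. Put $\Phi_k=[\partial\Delta,G_k]$, which is the trivial group if $q=0$.

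Cohomology in this subsection is rational. Let $I_i$ be the $(-1)^i$-eigenspace of $\sigma$ in $H^q(Y',Y)$. It is zero if $\Delta$ is fixed and $i$ is odd. Otherwise evaluation on $\Delta$ identifies it with $\Q$.

\begin{lemma}\label{triv}
It is decidable whether a given $\sigma$-bundle on $X$ is trivial.
\end{lemma}
\begin{proof}
Let $N$ be the rank. Let $\Gamma(Y)$ be the group of equivariant homotopy classes of equivariant maps $Y\to U(N)$, and $r:\Gamma(Y)\to\Phi_N$ the restriction. Let $\Phi^0\subset\Phi_N$ be the finite subgroup of classes of constant maps. Homotopy extension gives an exact sequence
\[
\pi_q(G_N)\longrightarrow\Gamma(Y')\longrightarrow r^{-1}(\Phi^0)\longrightarrow1.
\]
By induction every $\Gamma(Y)$ is polycyclic, so all its subgroups are finitely generated.

We first compute generators of $\Gamma(Y')$ from generators of $\Gamma(Y)$. By (F3) and (E3), linear algebra over $\Z$ gives a finite presentation of $\im r$ on the images of these generators. This yields finitely many elements whose normal closure is $\ker r$. Adjoin their conjugates one at a time. In parallel, search for homotopies showing that one of the subgroups generated so far is normal. The search ends because $\ker r$ is finitely generated, and it gives generators of $\ker r$. Add lifts of the elements of $\Phi^0\cap\im r$, extend all these maps to $Y'$, and add generators of $\pi_q(G_N)$.

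Now suppose that we have a trivialization of the bundle over $Y$. Comparing it on $\partial\Delta$ with a trivialization over $\Delta$ gives a class $o\in\Phi_N$. Any two trivializations over $Y$ differ by an equivariant map to $U(N)$. Hence the bundle is trivial over $Y'$ exactly when $r(g)o\in\Phi^0$ for some $g\in\Gamma(Y)$. This is decidable in $\Phi_N$. If it holds, we find a trivialization over $Y'$ and continue.
\end{proof}

For the next two lemmas we assume that $k\ge1$ and
\begin{equation}\label{adm}
k\text{ is odd}\quad\text{or}\quad k>\dim X^\sigma .
\end{equation}
Then $\kappa$ has finite kernel on $\Phi_k$ at every step, by (F3).

An automorphism $g$ of a $\sigma$-bundle $F$ on $X$ defines a bundle on $X\times S^1$ by gluing. Write its $i$-th Chern class as $c_i(F)\times1+c_i(g)\times[S^1]$. The class $c_i(g)\in H^{2i-1}(X)$ is natural, and
\[
c_i(gg')=c_i(g)+c_i(g'),\qquad\sigma^*c_i(g)=(-1)^ic_i(g).
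\]
With suitable orientations, its value on a sphere over which $F$ is trivialized is $\kappa(g)$.

\begin{lemma}\label{aut}
Assume \textup{(\ref{adm})} and let $F$ have rank $k$. Given $u_i\in H^{2i-1}(X)$ with $\sigma^*u_i=(-1)^iu_i$ for $1\le i\le k$, there are an automorphism $g$ of $F$ and an integer $M\ge1$ with $c_i(g)=Mu_i$ for all $i$.
\end{lemma}
\begin{proof}
Suppose that $g$ and $M$ have been found over $Y$. Trivialize $F$ over $\Delta$. Since the $u_i$ extend over $\Delta$, we have $\kappa(g|\partial\Delta)=0$. Thus $g|\partial\Delta$ has finite order in $\Phi_k$. Replace $g$ by a power and $M$ by the corresponding multiple, so that $g$ extends to $Y'$.

The difference $c_i(g)-Mu_i$ on $Y'$ vanishes on $Y$. So it is zero unless $q=2i-1$, and in that case it comes from $I_i$. Suppose that $I_i\ne0$. If $\Delta$ is fixed, then $i$ is even, and (\ref{adm}) gives $i<k$. Whether $\Delta$ is fixed or not, (F3) therefore provides an element of $\pi_q(G_k)$ with $\kappa\neq0$. It defines an automorphism $g'$ that is the identity on $Y$. The class $c_i(g')$ comes from a nonzero element of the line $I_i$, and the other classes of $g'$ vanish. A product of a positive power of $g$ and an integer power of $g'$ has the required property over $Y'$.
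\end{proof}

\begin{lemma}\label{list}
Assume \textup{(\ref{adm})}. Given $\gamma\in H^*(X)$, one can compute a finite list of $\sigma$-bundles of rank $k$ that contains, up to isomorphism, every one with total Chern class $\gamma$.
\end{lemma}
\begin{proof}
Suppose that we have a list for $Y$ and $\gamma|Y$, and let $F$ belong to it. The bundle $F$ extends to $Y'$ exactly when it is trivial on $\partial\Delta$ as a $G_k$-bundle. Lemma~\ref{triv} decides this, applied to $\partial\Delta$ with the trivial involution or to two interchanged copies of it. If $F$ extends, fix such a trivialization. The extensions are then the bundles $F_t$ glued by $t\in\Phi_k$. If $\Phi_k$ is finite, we list them all.

Otherwise $\kappa\ne0$, so $q=2i$ with $i\le k$ and $I_i\ne0$. Let $\varepsilon_0\in I_i$ have value $1$ on $\Delta$, and let $\varepsilon$ be its image in $H^q(Y')$. With a suitable orientation,
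\[
c_i(F_t)=c_i(F_1)+\kappa(t)\,\varepsilon .
\]
If $\varepsilon\ne0$, at most one value of $\kappa(t)$ is compatible with $\gamma$. We list the finitely many $F_t$ with that value.

If $\varepsilon=0$, then $\varepsilon_0$ is the coboundary of some $u\in H^{2i-1}(Y)$. By averaging we may assume $\sigma^*u=(-1)^iu$. The value of $u$ on $\partial\Delta$ is $1$. Lemma~\ref{aut}, applied to $Y$, shows that $F$ has an automorphism $g$ with $\kappa(g|\partial\Delta)=M>0$. We find one by search. It gives isomorphisms $F_t\cong F_{gt}$, so it suffices to list the finitely many $F_t$ with $0\le\kappa(t)<M$.
\end{proof}

\begin{theorem}\label{alg}
There is an algorithm that, given $a$, $b$ and a semialgebraic stable closed loop of a causal plant $P$ over $\A_{a,b}$, does the following.
\begin{itemize}
\item[\textup{(i)}] It decides whether $P$ has a right-coprime factorization and whether it has a left-coprime factorization.
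\item[\textup{(ii)}] It decides whether $\mu(P)\le mn+k$, for each $k\ge0$ that is zero, odd, or greater than $a$.
\item[\textup{(iii)}] It constructs a parameterization with at most $\mu(P)+1$ parameters, and with exactly $\mu(P)$ parameters if $a\le1$.
\end{itemize}
\end{theorem}
\begin{proof}
Triangulate $X=\Theta$ compatibly with $\sigma$. The fixed set has dimension $a$. Statement (i) and the case $k=0$ follow from Proposition~\ref{red} and Lemma~\ref{triv}. For the other values of $k$, condition (\ref{adm}) holds. A complement $F$ of $V_P$ satisfies $c(F)=c(V_P)^{-1}$. List the candidates by Lemma~\ref{list}, and test each $V_P\oplus F$ by Lemma~\ref{triv}. This proves (ii).

For (iii), find the least odd $k\ge1$ with $\mu(P)\le mn+k$. It exists because $\mu(P)\le(m+n)^2$, and minimality gives $\mu(P)\ge mn+k-1$. If $a\le1$, every $k$ is covered by (ii), and we find $\mu(P)$ itself. Proposition~\ref{red} then constructs the parameterization.
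\end{proof}

\subsection{Square Roots in the Exterior Algebra}
The cohomology ring of the $a$-torus is the exterior algebra $\Lambda\Z^a$. We show that extracting one square root in it is as hard as solving an arbitrary bilinear system.

\begin{proposition}\label{ext}
Let $B:\Z^s\times\Z^s\to\Z^t$ be bilinear, with $s\ge2$ even, and let $k\ge2s+t+8$ be even. There are an integer $a$ and a nowhere zero affine map $\psi:\Z^t\to\Lambda^{2k}\Z^a$ such that, for all $v\in\Z^t$ and all integers $\rho\ge1$, the following are equivalent:
\begin{itemize}
\item[\textup{(i)}] $B(y,y')=v$ for some $y,y'\in\rho^{-1}\Z^s$;
\item[\textup{(ii)}] $\psi(v)=e^2$ for some $e\in\rho^{-1}\Lambda^k\Z^a$.
\end{itemize}
\end{proposition}
\begin{proof}
We use three kinds of generators, all of degree one. Forms of even degree are central, and we use this throughout.

The \emph{core} generators are $\xi_1,\dots,\xi_s$, $\zeta_1,\dots,\zeta_{s-1}$ and $\eta_1,\dots,\eta_t$. Put $\xi=\xi_1\cdots\xi_s$ and $\zeta=\zeta_1\cdots\zeta_{s-1}$. Let $\xi_i^\vee$ be the signed monomial with $\xi_i\xi_i^\vee=\xi$. Write $B_j(y,y')=\sum B_{jii'}y_iy'_{i'}$ and define the $s$-forms
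\[
f(y)=\zeta\sum_iy_i\xi_i,\qquad g(y')=f(y')+\sum_{j,i,i'}B_{jii'}\,y'_{i'}\,\xi_i^\vee\eta_j .
\]
The entries of $y$ and $y'$ occur among the coefficients of these forms. Since $\zeta^2=0$,
\begin{equation}\label{fg}
f(y)g(y')=\gamma(B(y,y')),\qquad\text{where }\gamma(v)=\zeta\xi\sum_jv_j\eta_j .
\end{equation}

The \emph{padding} generators are $\alpha_1,\dots,\alpha_h$ and $\beta_1,\dots,\beta_h$, where $h=k-s$. Put $\alpha=\alpha_1\cdots\alpha_h$ and $\beta=\beta_1\cdots\beta_h$. The \emph{weight} of a monomial is the number of padding generators in it. Let $\omega_1,\dots,\omega_R$ be the following forms, all of weight two and of degree less than $k$:
\[
\alpha_i\beta_j\quad(1\le i,j\le h),\qquad\beta_1\beta_2f^\perp,\qquad\alpha_1\alpha_2g^\perp .
\]
Here $f^\perp$ runs through an integral basis of the core forms of degree complementary to $s$ that annihilate $f(\Q^s)$, and $g^\perp$ does the same for $g(\Q^s)$. Put also $\omega_0=\sum_i\alpha_i\beta_i$.

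The remaining generators are \emph{auxiliary}. For each $j\ge1$ take $k-\deg\omega_j$ new generators, with product $u_j$. Take $6k$ more, let $\tau$ be the form of (F4) in these with $M=3k$, and put $u_0=\tau^{(k-2)/2}$. Let $a$ be the total number of generators, and define
\[
w=\sum_{j=0}^R\omega_ju_j,\qquad\psi(v)=w^2+2\alpha\beta\gamma(v).
\]
The form $w$ has degree $k$ and weight two.

Suppose that (i) holds. Every $\omega_j$ annihilates $x=\alpha f(y)+\beta g(y')$. By (\ref{fg}), $(w+x)^2=\psi(v)$, so (ii) holds.

For the converse we need a cancellation rule. Let a bar denote the algebra homomorphism that sets the generators of $u_1,\dots,u_R$ to zero, so that $\bar w=\omega_0u_0$.
\begin{itemize}
\item[$(*)$] Suppose that $\bar w'$ is a nonzero scalar multiple of $\bar w$, and that $\varphi$ has degree at most $2k$ and weight at most $h-1$. Then $w'\varphi=0$ implies $\varphi=0$.
\end{itemize}
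Indeed, the part of $\varphi$ of lowest degree in the generators of $u_1,\dots,u_R$ is annihilated by $\omega_0u_0$. By (F4), multiplication by $\omega_0$ and by $u_0$ is injective in the relevant degrees of the respective tensor factors. So that part is zero. In particular $\bar w^2\ne0$ and $w^2\ne0$, and hence $\psi(v)\ne0$.

Now suppose that $e^2=\psi(v)$. Let $e_i$ be the part of $e$ of weight $i$.

\emph{Step 1: separation by weight.} Let $\delta$ be the derivation that multiplies each monomial by its weight. From $\psi=e^2$ we obtain $e\,\delta\psi=2\psi\,\delta e$. For $i\le h-3$, the part of weight $i+4$ of this identity is
\[
4w^2e_i=2i\,w^2e_i ,
\]
because $\alpha\beta\gamma(v)$ has weight $2h$. Using $(*)$ twice, we get $e_i=0$ for $i\le h-3$, $i\ne2$. Thus $e=e_2+\tilde x$, where the weights in $\tilde x$ lie in $[h-2,k]$.

The weights of $e_2^2$, $e_2\tilde x$ and $\tilde x^2$ lie in $\{4\}$, $[h,k+2]$ and $[2h-4,2h]$ respectively. These sets are disjoint because $h>s+6$. Therefore
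\begin{equation}\label{three}
e_2^2=w^2,\qquad e_2\tilde x=0,\qquad\tilde x^2=2\alpha\beta\gamma(v).
\end{equation}

\emph{Step 2: $e_2=\pm w$.} Let $\partial$ be a derivation from the symplectic Lie algebra of $\omega_0$ or of $\tau$, or the derivation that counts core generators. It preserves degree and weight, and $\partial\bar w=0$. Since $\bar e_2^2=\bar w^2$,
\[
0=\bar e_2\,\partial(\bar e_2^2)=2\bar w^2\,\partial\bar e_2 .
\]
So $\partial\bar e_2=0$ by $(*)$. By (F4), $\bar e_2$ is a polynomial in $\omega_0$ and $\tau$. Its degree and weight force it to be a scalar multiple of $\bar w$, and squaring shows that the scalar is $\pm1$. Replacing $e$ by $-e$ if necessary, we have $\bar e_2=\bar w$. Now apply $(*)$ to $(e_2+w)(e_2-w)=0$. It gives $e_2=w$.

\emph{Step 3: the solution.} Let $x$ be the part of $\tilde x$ without auxiliary generators. For $j\ge1$, the terms of $w\tilde x$ whose auxiliary factor is exactly $u_j$ sum to $\omega_ju_jx$. So (\ref{three}) gives
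\[
\omega_jx=0\quad(j\ge1),\qquad x^2=2\alpha\beta\gamma(v).
\]
Since every $\alpha_i\beta_j$ annihilates $x$, each monomial of $x$ contains $\alpha$ or $\beta$. None contains both, as $k<2h$. Let $\alpha x'$ and $\beta x''$ be the sums of the terms whose padding factor is exactly $\alpha$ and exactly $\beta$, where $x'$ and $x''$ are core forms of degree $s$. Every other term of $x$ has zero product with all terms of $x$. Hence $x^2=2\alpha\beta x'x''$.

The terms of $\beta_1\beta_2f^\perp x$ with padding factor $\alpha\beta_1\beta_2$ show that $f^\perp x'=0$ for every $f^\perp$. The pairing between complementary degrees is perfect, so $x'=f(y)$ for some $y\in\Q^s$. In the same way $x''=g(y')$. The entries of $y$ and $y'$ are, up to sign, coefficients of $e$, so they lie in $\rho^{-1}\Z$. Finally $x'x''=\gamma(v)$ and (\ref{fg}) give $B(y,y')=v$.
\end{proof}

\subsection{The Case of Even Excess}
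Passing from cohomology classes to bundles will introduce a fixed denominator $\rho$. We therefore need a bilinear system whose difficulty does not depend on it. Fix a recursively enumerable set $\mathcal K\subset\mathbb N$ that is not recursive.

\begin{lemma}\label{bil}
There is a bilinear map $B:\Z^s\times\Z^s\to\Z^t$, with $s\ge2$ even, having the following property for each integer $\rho\ge1$. No set $\mathcal V\subset\Z^t$ with
\[
B(\Z^s\times\Z^s)\subset\mathcal V\subset B(\rho^{-1}\Z^s\times\rho^{-1}\Z^s)
\]
is recursive.
\end{lemma}
\begin{proof}
Apply Theorem~\ref{dprm} and introduce unknowns for intermediate products. We obtain integer polynomials $f_\ell(x_1,\dots,x_u)$ of degree at most two such that $j\in\mathcal K$ exactly when they have a common integer zero with $x_1=j$. Put $s=2u+2$. For $r\in\{0,\dots,\rho^2-1\}^u$ consider the system
\begin{equation}\label{sys}
x_1=j,\qquad f_\ell=0,\qquad x_{s-1}=\rho^2,\qquad x_i-x_{s-1}x_{u+i}=r_i\quad(i\le u).
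\end{equation}
If $j\in\mathcal K$, it has an integer solution for some $r$. If it has a solution in $\rho^{-2}\Z$, then $x_1,\dots,x_u$ are integers, and so $j\in\mathcal K$.

With $x_s=1$, write each left side of (\ref{sys}) as a quadratic form, and replace $x_ix_{i'}$ by $y_iy'_{i'}$. Add the equations $y_sy_s'=1$ and $y_iy_s'-y_sy_i'=0$ for $i<s$. The left sides define $B$, which does not depend on $j$, $r$ or $\rho$. Call the right side $v(j,r)$.

An integer solution $x$ of (\ref{sys}) gives $B(x,x)=v(j,r)$. Conversely, let $B(y,y')=v(j,r)$ with $y,y'\in\rho^{-1}\Z^s$. The numbers $x_i=y_iy_s'\in\rho^{-2}\Z$ satisfy $x_ix_{i'}=y_iy'_{i'}$, so they solve (\ref{sys}). Thus $j\in\mathcal K$ exactly when one of the finitely many vectors $v(j,r)$ lies in $\mathcal V$.
\end{proof}

The next lemma collects standard consequences of rational homotopy theory and Bott periodicity.

\begin{lemma}\label{real}
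Let $\Theta$ be the $a$-torus, let $k\ge4$ be even, and put $D(\theta)=2\theta$.
\begin{itemize}
\item[\textup{(i)}] There is an integer $\nu\ge1$ with the following property. For each $e\in H^k(\Theta;\Z)$ some real bundle of rank $k$ has total Pontryagin class $1+\nu^2e^2$. For each $\psi\in H^{2k}(\Theta;\Z)$ some real bundle of rank $k+1$ has total Pontryagin class $1+\nu^2\psi$.
\item[\textup{(ii)}] If a real bundle $F$ has $p(F)=1$, then $D^*F$ is stably trivial.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The generators in (F2) define a map from $BSO(k)$, or from $BSO(k+1)$, to a product $K$ of integral Eilenberg--MacLane spaces. Its homotopy fiber is simply connected and has finite homotopy groups.

The rationalization of $K$ is the telescope of the multiplications by positive integers, and it has zero reduced homology with finite coefficients. Hence each reduced homology group of $K$ with finite coefficients is killed by the map that some multiplication induces. By duality the same holds for cohomology. So we can lift a multiplication map through the first $a$ stages of the Moore--Postnikov tower, killing each obstruction by precomposing with a further multiplication.

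Thus there is $\nu$, common to both classifying spaces, such that $\nu$ times any tuple of integral classes on $\Theta$ is the tuple of characteristic classes of a bundle. Apply this to the tuple whose only nonzero entry is the Euler class $e$, and to the tuple whose only nonzero entry is $p_{k/2}=\nu\psi$.

(ii) The stable splitting of the torus gives $\widetilde{KO}(\Theta)=\bigoplus_I\widetilde{KO}(S^I)$. Here $I$ runs over the nonempty sets of coordinates, and $S^I$ is the smash product of the corresponding circles. On this summand $D^*$ is multiplication by $2^{|I|}$. By Bott periodicity all torsion has exponent two, so $D^*$ kills it. The condition $p(F)=1$ says that the reduced class of $F$ is torsion.
\end{proof}

\begin{theorem}\label{und}
For every sufficiently large even $k$ there is an integer $a_0$ with the following property. Let $m=a_0+1$, $n=a_0+2$, $a\ge a_0$ and $b\ge0$. There is a computable family of semialgebraic stable closed loops over $\A_{a,b}$, with causal $n\times m$ plants $P_v$, $v\in\Z^t$, such that
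\[
\mu(P_v)\in\{mn+k,\ mn+k+1\}
\]
for all $v$, and the set $\mathcal V=\{v\mid\mu(P_v)=mn+k\}$ is not recursive.
\end{theorem}
\begin{proof}
Take $B$ from Lemma~\ref{bil}. For even $k\ge2s+t+8$, let $a_0$ and $\psi$ be given by Proposition~\ref{ext}. It suffices to treat $a=a_0$ and $b=0$. Indeed, a larger torus retracts equivariantly onto this one, so adding unused variables does not change $\mu$ by Proposition~\ref{red}. All bundles are now real bundles. Take $\nu$ from Lemma~\ref{real} and put $\rho=2^k\nu$.

We first show that the required bundle exists. Given $v$, let $F'$ have rank $k+1$ and $p(F')=1+\nu^2\psi(v)$, and let $\varphi\in\widetilde{KO}(\Theta)$ be its reduced class. Since this ring is nilpotent, iteration solves $\chi=\chi^2-\varphi$. By (F1) there is a subbundle $T\subset\Theta\times\R^{m+n}$ of rank $m$ with reduced class $\chi$. As $n-m=1$,
\[
[T\otimes T^\perp]=(m+\chi)(n-\chi)=mn+\chi-\chi^2=mn-\varphi .
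\]
The cohomology of $\Theta$ has no torsion, so the Whitney formula gives
\begin{equation}\label{pont}
p(T\otimes T^\perp)\,\bigl(1+\nu^2\psi(v)\bigr)=1 .
\end{equation}

Next we find such a bundle effectively. Enumerate the real symmetric matrices of size $m+n$ whose entries are rational polynomials in the cosines and sines, and which are everywhere invertible with $m$ positive eigenvalues. The projection $\Pi'$ onto the positive spectral subspace of such a matrix is analytic and semialgebraic. Stop when $T=\im\Pi'$ satisfies (\ref{pont}) and the lower right $m\times m$ block of $\Pi'(0)$ is invertible. These tests are effective by (E1) and (E2). The search ends: rotate the bundle found above so that its fiber at $0$ is $0\oplus\R^m$, and approximate the reflection in it.

Now put $\Pi(\theta)=\Pi'(2\theta)$ and $P_v=\Pi_{12}\Pi_{22}^{-1}$. This plant is causal because $\det\Pi_{22}\notin\mathcal Z$. Wherever $\Pi_{22}$ is invertible, $\Pi$ is the orthogonal projection onto the graph of $P_v$. Hence (\ref{pi}) holds with the transposed plant $C_0=P_v^t$, and $H(P_v,P_v^t)=\Sigma\Pi+J$ is a semialgebraic stable closed loop. Its parameter bundle is $V=D^*(T\otimes T^\perp)$.

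By (\ref{pont}), Lemma~\ref{real}(ii) and (F1), the bundle $V\oplus D^*F'$ is trivial. So $\mu(P_v)\le mn+k+1$.

The map $D^*$ multiplies $H^j$ by $2^j$. Hence $V$ is orientable, and every complement $F$ of $V$ is orientable and satisfies
\[
p_{k/2}(F)=\rho^2\psi(v)\ne0 .
\]
Its rank is therefore at least $k$, so $\mu(P_v)\ge mn+k$. If $v\in\mathcal V$, some complement has rank $k$, and its Euler class satisfies $e(F)^2=\rho^2\psi(v)$. By Proposition~\ref{ext}, $v\in B(\rho^{-1}\Z^s\times\rho^{-1}\Z^s)$.

Conversely, let $v\in B(\Z^s\times\Z^s)$. Then $\psi(v)=e^2$ for an integral class $e$. Lemma~\ref{real}(i) gives a bundle $F$ of rank $k$ with $p(F)=1+\nu^2\psi(v)$. As before $V\oplus D^*F$ is trivial, so $v\in\mathcal V$. By Lemma~\ref{bil}, $\mathcal V$ is not recursive.
\end{proof}

By Proposition~\ref{red}, a minimal parameterization can always be written as $\Omega(\sum q_iQ_i)$ with polynomial $Q_i$.

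\begin{corollary}\label{deg}
For the plants $P_v$, no computable function of $v$ bounds the least trigonometric degree of the matrices $Q_i$ in such a minimal parameterization.
\end{corollary}
\begin{proof}
Suppose that $d(v)$ were such a bound. Then $v\in\mathcal V$ exactly when the sections of the parameter bundle defined by some $mn+k$ matrices of trigonometric degree at most $d(v)$ span every fiber. This is a first-order statement about finitely many real coefficients, so $\mathcal V$ would be recursive by (E1).
\end{proof}

\section{Examples of the Minimal Number}\label{exs}
\begin{example}
Suppose that the feedthrough $P(\cdot,0)$ has entries in $\mathcal C$, as it does for a strictly causal plant. Then $T$ is the graph of $P(\cdot,0)$. So $T$ and $W$ are trivial and $\mu(P)=mn$.
\end{example}

\begin{example}
Let $a=1$, $b=0$ and $P=\sin\theta/(1+\cos\theta)=\tan(\theta/2)$. The controller $C_0=P$ is stabilizing. Both $T$ and $W$ are the M\"obius line bundle, so $P$ has no coprime factorization. Nevertheless $V_P$ is trivial and $\mu(P)=1$.

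Now append a zero output, obtaining $P'=[\,P\ \ 0\,]^t$. The bundle $V_{P'}$ is the sum of a trivial line and a M\"obius line. It is not trivial, and another M\"obius line is a complement. Hence $\mu(P')=3=mn+1$.
\end{example}

\section{Concluding Remarks and Further Works}
Over the rings $\A_{a,b}$, the minimal number of parameters of a semialgebraic closed loop can be computed with an error of at most one. For large $a$ this error cannot be removed. By the proof of Theorem~\ref{und}, the least rank in a stable class of real vector bundles is also uncomputable on a fixed torus.

The number $a_0$ comes from a Diophantine representation of a nonrecursive set and is very large. We do not know the least $a$ for which exact computation fails. The construction uses $n=m+1$ and algebraic functions of the cosines and sines, so it leaves open square plants and plants that are rational in these functions. Our algorithm relies on unbounded searches, and we have not estimated its running time.

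\end{document}
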